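# CONVERGENCE OF A NONSMOOTH MINIMAX METHOD: CONTINUOUS PEAK SELECTIONS AND A GRADIENT INEQUALITY FOR PIECEWISE ANALYTIC NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Yao [Math. Comp. 82 (2013), 2087–2136] designed a minimax algorithm for nonsmooth saddle points. His convergence theorems assume a super-linear property of the peak selection, verified there for one family of discontinuous nonlinearities and the trivial support space, and they do not give a single limit. We keep the algorithm unchanged. For a $C^1$ functional minus a subcritical convex integral functional of a scalar variable, and any finite dimensional support space, continuity of the peak selection is shown to be enough. Under the Palais–Smale condition and Yao's two lower bounds, the whole sequence approaches the critical set at one level. For general upper semi-differentiable functionals, continuity is not enough. For Dirichlet problems with a piecewise analytic nonlinearity having upward jumps, we prove a Łojasiewicz–Simon inequality at every solution whose gradient does not vanish at the levels where analyticity fails. If one limit point of the algorithm is such a solution, the whole sequence converges to it, even if it is degenerate or not isolated. For a class of superlinear, possibly indefinite problems, the assumptions on the peak selection are verified and rates are obtained.

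## 1. INTRODUCTION

Let $H$ be a real Hilbert space, identified with its dual, and let $J:H\to\mathbb R$ be locally Lipschitz continuous. Clarke's generalized gradient [5] is
$$\partial J(u)=\Big\{z\in H:\ \langle z,v\rangle\le\limsup_{u'\to u,\ s\downarrow0}\frac{J(u'+sv)-J(u')}{s}\quad\forall v\in H\Big\}.$$
Following Chang [2], $u$ is a critical point if $0\in\partial J(u)$. It is a saddle point if, in addition, it is not a local extremum. We write $K_c$ for the set of critical points at level $c$. The PS condition says that $\{u_n\}$ has a convergent subsequence whenever $\{J(u_n)\}$ is bounded and $d(0,\partial J(u_n))\to0$.

Li and Zhou [9], [10] compute saddle points of $C^1$ functionals in two stages. They fix a finite dimensional support space $L$, maximize $J$ locally on $L+\mathbb Rv$ to get a peak $p(v)$, and then decrease $J(p(v))$. For continuous $p$, methods of this kind are known to converge when a critical limit point is isolated; see Liu, Xie and Yi [11] and the references there. For $C^2$ functionals, Chen, Liu, Xie and Yi [3] recently proved a linear rate for a related method near a nondegenerate saddle point. Smooth indefinite problems are also treated by Grumiau and Troestler [7].

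Yao and Zhou [20] gave a minimax characterization of nonsmooth saddle points. Yao [18] then constructed a convergent algorithm for upper semi-differentiable functionals, and he studied its discretization in [19]. Theorem 3.9 of [18] gives a subsequence converging to a critical point. Theorem 3.17 of [18] gives convergence to a set of critical points, under an energy barrier assumption, a restriction on the step size and uniqueness of the critical level behind the barrier. Both theorems require a *super-linear property* of $p$. In the nonsmooth case this property is verified in [18] only for $L=\{0\}$ and one family of nonlinearities.

The main application is the Dirichlet problem
$$-\Delta u=\mu u+f(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$
where $\Omega\subset\mathbb R^m$ is a bounded connected open set with smooth boundary, $\mu\in\mathbb R$, and $f(x,\cdot)$ may jump. On $H=H_0^1(\Omega)$, with $\|u\|^2=\int_\Omega|\nabla u|^2$, its functional is
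$$J(u)=\frac12Q(u)-\int_\Omega F(x,u)\,dx,\qquad Q(u)=\|u\|^2-\mu\int_\Omega u^2dx.\tag{1.2}$$
Throughout, $F(x,t)=\int_0^tf(x,s)\,ds$. The following class contains all the functionals of [18, Theorem 1.5].

**Definition 1.1.** $J$ is *of integral type* if $J=I-G$, where $I\in C^1(H,\mathbb R)$ and $G(u)=\int_\Omega F(x,Tu(x))\,dx$. Here $\Omega$ may be any finite measure space and $T:H\to L^q(\Omega)$, $1<q<\infty$, is a compact linear operator. The real function $f(x,t)$ is measurable in $x$, nondecreasing in $t$, and satisfies $|f(x,t)|\le C(1+|t|^{q-1})$.

In Section 2 we prove that, for functionals of integral type, every continuous peak selection has the super-linear property, for every finite dimensional $L$. In Section 3 we show that the assumptions of Yao's subsequence theorem already force the whole sequence to approach $K_c$. An example shows that continuity of $p$ does not suffice for general upper semi-differentiable functionals.

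Section 4 contains a Łojasiewicz–Simon inequality for (1.2), for piecewise analytic $f$ with upward jumps, at solutions that cross the exceptional levels with nonzero gradient. It gives convergence to a single point as soon as one limit point is such a solution. In Section 5 we verify the remaining assumptions for superlinear problems with a monotonicity condition and arbitrary $\mu$, and we derive rates.

We close the introduction with some standard facts. The letters $C,\delta$ denote positive constants that may change from line to line.

**Proposition 1.2** ([2], [5], [18, Lemmas 2.2 and 2.5])**.**

(a) *$\partial J$ is locally bounded. If $u_n\to u$, $z_n\in\partial J(u_n)$ and $z_n\rightharpoonup z$, then $z\in\partial J(u)$.*

(b) *If $Y$ is a finite dimensional subspace and $u$ is a local maximum point of $J$ on $u+Y$, then $\partial J(u)\cap Y^\perp\neq\emptyset$.*

(c) *$J(u)-J(w)=\langle z,u-w\rangle$ for some $u'$ on the segment $[w,u]$ and some $z\in\partial J(u')$.*

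(d) *If $J$ is of integral type, then $G$ is convex and continuous, and $\partial J(u)=\nabla I(u)-\partial G(u)$. The set $\partial G(u)$ consists of all $T^*\zeta$ with $\zeta$ measurable and $f(x,Tu(x)-0)\le\zeta(x)\le f(x,Tu(x)+0)$ a.e.*

## 2. THE MINIMAX METHOD IN HILBERT SPACE

Fix a finite dimensional subspace $L$. Let $S$ be the unit sphere of $L^\perp$, and let $[L,v]=L+\mathbb Rv$. For a map $p:S\to H$ with $p(v)\in[L,v]$, put
$$t(v)=\langle p(v),v\rangle,\qquad \Phi(v)=J(p(v)),\qquad Z(v)=\partial J(p(v))\cap[L,v]^\perp .$$
Thus $|t(v)|=d(p(v),L)$.

**Definition 2.1** ([18])**.** The map $p$ is a *peak selection* if each $p(v)$ is a local maximum point of $J$ on $[L,v]$. It is an *$L$-$\perp$ selection* if each $Z(v)$ is nonempty. It has the *super-linear property* at $v$ if it is continuous at $v$ and, for every $z\in Z(v)$,
$$\Phi(v')-\Phi(v)\le\langle z,p(v')-p(v)\rangle+o(\|v'-v\|)\quad\text{as }v'\to v.\tag{2.1}$$
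The functional $J$ is *upper semi-differentiable* if $J(w)-J(u)\le\langle z,w-u\rangle+o(\|w-u\|)$ for all $u$ and all $z\in\partial J(u)$.

Peak selections are $L$-$\perp$ selections by Proposition 1.2(b). For upper semi-differentiable $J$, (2.1) is equivalent to [18, Definition 2.10]: take the positive part of the remainder as the upper-bound functional.

The difficulty in proving (2.1) is that $p(v')-p(v)$ may be much larger than $v'-v$. The next lemma shows that a displacement inside $[L,v]$ contributes nothing to the error.

**Lemma 2.2.** *Let $J$ be of integral type, $Y$ a finite dimensional subspace, $u$ a local maximum point of $J$ on $u+Y$, and $z\in\partial J(u)\cap Y^\perp$. For every $\varepsilon>0$,*
$$J(u+y+\xi)\le J(u)+\langle z,\xi\rangle+\varepsilon\|\xi\|$$
*for all sufficiently small $y\in Y$ and $\xi\in H$.*

*Proof.* Otherwise there are $y_n\to0$ in $Y$ and $\xi_n\to0$ with
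$$J(u+y_n+\xi_n)>J(u)+\langle z,\xi_n\rangle+\varepsilon\|\xi_n\|.\tag{2.2}$$
Write $z=\nabla I(u)-T^*\zeta$, where $f^-\le\zeta\le f^+$ and $f^\pm(x)=f(x,Tu(x)\pm0)$. Passing to subsequences, we shall construct orthonormal vectors $e_1,\dots,e_j\in Y$ for every $j$. This contradicts $\dim Y<\infty$.

Given $e_1,\dots,e_j$, set
$$a_n^i=\langle y_n,e_i\rangle,\quad b_n=\sum_{i\le j}a_n^ie_i,\quad r_n=y_n-b_n,\quad N_j=\{x:Te_1(x)=\dots=Te_j(x)=0\}.$$
The induction hypothesis has two parts.

(i) $a_n^i>0$ for $i\le j$, $a_n^{i+1}=o(a_n^i)$ for $i<j$, and $\|r_n\|=o(a_n^j)$ if $j\ge1$.

(ii) For a.e. $x\notin N_j$, we have $\zeta(x)=f^+(x)$ if the first nonzero number among $Te_1(x),\dots,Te_j(x)$ is positive, and $\zeta(x)=f^-(x)$ if it is negative.

Both are vacuous for $j=0$, where $b_n=0$ and $N_0=\Omega$. Assume them for $j$.

Let $\zeta'$ be measurable, with $f^-\le\zeta'\le f^+$ and $\zeta'=\zeta$ outside $N_j$. Define $\eta_n=\zeta'$ on $N_j$ and $\eta_n=f(x,T(u+b_n)+0)$ elsewhere. Since $Tb_n=0$ on $N_j$, we have $T^*\eta_n\in\partial G(u+b_n)$.

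For $x\notin N_j$, the number $Tb_n(x)$ tends to zero. By (i), it eventually has the sign of the first nonzero $Te_i(x)$. So (ii) gives $\eta_n\to\zeta'$ a.e. By dominated convergence, $\eta_n\to\zeta'$ in $L^{q/(q-1)}$. Convexity of $G$ and continuity of $\nabla I$ now give
$$J(u+y_n+\xi_n)\le J(u+b_n)+\langle\nabla I(u)-T^*\zeta',r_n+\xi_n\rangle+o(1)(\|r_n\|+\|\xi_n\|).$$
We have $z\perp r_n$, and $J(u+b_n)\le J(u)$ for large $n$. Hence (2.2) implies
$$\varepsilon\|\xi_n\|<-\int_\Omega(\zeta'-\zeta)\,T(r_n+\xi_n)\,dx+o(1)(\|r_n\|+\|\xi_n\|).\tag{2.3}$$

First take $\zeta'=\zeta$. Then (2.3) shows that $r_n\ne0$ for large $n$ and that $\|\xi_n\|=o(\|r_n\|)$. Along a subsequence, $r_n/\|r_n\|$ tends to a unit vector $e_{j+1}\in Y$ orthogonal to $e_1,\dots,e_j$. Since $a_n^{j+1}=(1+o(1))\|r_n\|$, (i) holds for $j+1$.

Next take $\zeta'=f^\pm$ on $N_j\cap\{\pm Te_{j+1}>0\}$ and $\zeta'=\zeta$ elsewhere. Dividing (2.3) by $\|r_n\|$ and letting $n\to\infty$, we get
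$$\int_\Omega(\zeta'-\zeta)\,Te_{j+1}\,dx\le0.$$
The integrand is nonnegative, so $\zeta'=\zeta$ a.e. This is (ii) for $j+1$. ∎

**Theorem 2.3.** *If $J$ is of integral type and a peak selection $p$ is continuous at $v$, then $p$ has the super-linear property at $v$.*

*Proof.* Write $p(v')=p(v)+y+\xi$ with $\xi=t(v')(v'-v)$. Then $y\in[L,v]$, $y\to0$ and $\|\xi\|=O(\|v'-v\|)$. For $z\in Z(v)$ we have $\langle z,\xi\rangle=\langle z,p(v')-p(v)\rangle$. Apply Lemma 2.2 with $Y=[L,v]$. ∎

**Remark 2.4.** For $J\in C^1$ this is [18, Lemma 2.13]. For one nonsmooth family and $L=\{0\}$ it is [18, Theorem 4.18], whose proof rests on a Hölder estimate for $p$. Theorem 2.3 needs no modulus of continuity, and the peak need not be strict.

For $z\in Z(v)\setminus\{0\}$ and $t(v)\ne0$, put
$$w=-\operatorname{sign}(t(v))\frac z{\|z\|},\qquad v(s)=\frac{v+sw}{\sqrt{1+s^2}}.\tag{2.4}$$
Then $\|v(s)-v\|\le s$.

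**Lemma 2.5** (cf. [18, Lemma 2.14])**.** *If $p$ has the super-linear property at $v$, then for all small $s>0$,*
$$\Phi(v(s))-\Phi(v)<-\tfrac14s\,|t(v)|\,\|z\|.\tag{2.5}$$

*Proof.* Use (2.1) and $\langle z,p(v(s))-p(v)\rangle=-s|t(v)|\|z\|+o(s)$. ∎

Here is Yao's algorithm, with stopping tolerance zero and a fixed $\lambda\in(0,1)$.

**Step 1.** Choose $v_1\in S$ and set $k=1$.

**Step 2.** Compute $u_k=p(v_k)$ and any $z_k\in Z(v_k)$. Stop if $z_k=0$.

**Step 3.** Form $v_k(s)$ by (2.4). Let $s_k$ be the largest $s\in\{\lambda/2,\lambda/4,\dots\}$ with
$$\Phi(v_k(s))-\Phi(v_k)\le-\tfrac14s|t(v_k)|\|z_k\|.$$

**Step 4.** Set $v_{k+1}=v_k(s_k)$, increase $k$ by one, and return to Step 2.

For a functional of integral type and a continuous peak selection, Step 3 is therefore feasible whenever $u_k\notin L$.

## 3. CONVERGENCE

Following [18], $J$ satisfies the *SC-condition* if, whenever $u_n\to u$ and $z_n\in\partial J(u_n)$, a subsequence of $\{z_n\}$ converges strongly to a point of $\partial J(u)$. Functionals of integral type satisfy it, by Proposition 1.2(a), (d) and the compactness of $T^*$.

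**Theorem 3.1.** *Let $J$ satisfy the PS condition, and let $\{v_k\}$ be an infinite sequence generated by the algorithm. Assume one of the following:*

(a) *$J$ is of integral type and $p$ is a continuous peak selection;*

(a′) *$J$ satisfies the SC-condition and $p$ is an $L$-$\perp$ selection with the super-linear property on $S$.*

*Assume also that*

(b) *$d(u_k,L)\ge\alpha>0$ for all $k$, and*

(c) *$c=\inf_kJ(u_k)>-\infty$.*

*Then every subsequence of $\{v_k\}$ has a further subsequence converging to some $v$ with $p(v)\in K_c$. In particular, $K_c\ne\emptyset$ and*
$$\lim_{k\to\infty}d(u_k,K_c)=0.$$

*Proof.* By Theorem 2.3, (a) implies (a′). Step 3 gives $\Phi(v_k)\downarrow c$ and
$$\Phi(v_k)-\Phi(v_{k+1})\ge\frac\alpha4s_k\|z_k\|,\qquad\|v_{k+1}-v_k\|\le s_k.\tag{3.1}$$
Let $A=\{v\in S:p(v)\in K_c,\ |t(v)|\ge\alpha\}$, with the convention $d(\cdot,\emptyset)=\infty$.

Suppose $x_n\in S$, $|t(x_n)|\ge\alpha$, $\Phi(x_n)\to c$ and $d(0,\partial J(p(x_n)))\to0$. Along a subsequence, $p(x_n)$ converges to a point of $K_c$ and $t(x_n)$ has constant sign. The $L^\perp$-components $t(x_n)x_n$ converge to a nonzero vector, so $x_n$ converges. By continuity of $p$, its limit lies in $A$.

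This has two consequences. First, $A$ is compact. Second, for each $\varepsilon>0$ there are $\delta>0$ and $k_0$ such that
$$k\ge k_0,\quad d(v_k,A)\ge\varepsilon\quad\Longrightarrow\quad\|z_k\|\ge\delta.\tag{3.2}$$
Enlarge $k_0$ so that $4(\Phi(v_{k_0})-c)<\alpha\delta\varepsilon$.

Suppose that $d(v_j,A)\ge2\varepsilon$ for some $j\ge k_0$. By (3.1), (3.2) and induction, every $k\ge j$ satisfies
$$\sum_{i=j}^{k-1}s_i\le\frac{4(\Phi(v_j)-c)}{\alpha\delta}<\varepsilon,\qquad d(v_k,A)\ge\varepsilon .$$
So $s_k\to0$, and $v_k$ converges to some $v$ with $|t(v)|\ge\alpha$. By the SC-condition, a subsequence of $\{z_k\}$ converges to some $z\in Z(v)$, and $\|z\|\ge\delta$.

Choose $s\in\{\lambda/2,\lambda/4,\dots\}$ satisfying (2.5) at $(v,z)$. By continuity, the same $s$ satisfies (2.5) at $(v_k,z_k)$ for all large $k$ in the subsequence. Then $s_k\ge s$, a contradiction.

Thus $A\neq\emptyset$ and $d(v_k,A)\to0$. The conclusion follows because $A$ is compact and $p$ is continuous. ∎

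**Remark 3.2.** Case (a′) contains the assumptions of [18, Theorem 3.9]. So convergence to the critical set needs none of the barrier, step size and level assumptions of [18, Theorem 3.17]. The proof refines the length argument of [10] and [18].

Elements of $Z(v)$ need not describe the first order behavior of $\Phi$. Pauwels [13] discusses this issue for general min-max problems. The next example turns it into a failure of convergence, of the zigzag kind known from Wolfe [17].

**Example 3.3.** Let $H=\mathbb R^3$ and $L=\{0\}$. Write $u=rv$ with $r\ge0$ and $v\in S$, and let $x,y$ be the first two coordinates of $v$. Take a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[\frac12,\infty)$. Put $\sigma=(r-2)|r-2|$ and
$$J(rv)=\chi(r)\Big(7+(r-2)^2-2|x-\sigma|-\frac y8\Big).$$
This is the minimum of two $C^1$ functions, so it is upper semi-differentiable. The SC-condition is automatic in finite dimension. The PS condition holds because $J\to-\infty$ at infinity.

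Since $(r-2)^2=|\sigma|$, the unique maximum point on each ray is given by $\sigma=x$. Thus
$$p(v)=\big(2+\operatorname{sign}(x)\sqrt{|x|}\big)v,\qquad\Phi(v)=7+|x|-\frac y8.$$
This peak selection is Hölder continuous with exponent $\frac12$, and (b), (c) hold. We claim that, *for almost every $v_1$ with $|x_1|,|y_1|<1/26$, the algorithm converges to a point that is not critical.*

The set $\partial J(p(v))$ consists of the gradients of $(r-2)^2+2\tau(x-\sigma)-y/8$ with $|\tau|\le1$. If $x\ne0$, the radial derivative vanishes only for $\tau=\frac12\operatorname{sign}x$. So $Z(v)=\{z\}$, where
$$t(v)z=b-\langle b,v\rangle v,\qquad b=(\operatorname{sign}x,-\tfrac18,0).$$
This is the gradient of $\Phi$ on $S$, so Step 3 is feasible. By descent, $\langle b,v_k\rangle=\Phi(v_k)-7$ stays in $[-\frac18,\frac12]$. Hence $t(v_k)\|z_k\|\ge\sqrt3/2$.

In spherical coordinates with pole $b/\|b\|$, a step adds $\arctan s_k<\pi/4$ to a polar angle in $[\pi/3,2\pi/3]$. Each step is therefore given by one of countably many diffeomorphisms. It follows that, for almost every $v_1$, no $x_k$ vanishes. Step 3 then gives
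$$|x_{k+1}|-|x_k|\le\frac{s_k}8-\frac{\sqrt3}8s_k\le-\frac{s_k}{12}.$$
So $\sum s_k\le12|x_1|$, and $v_k$ converges to a point $v$ with $|y|\le\frac12$.

If $x\ne0$ at $v$, the only element of $Z(v)$ is nonzero. If $x=0$, every element of $\partial J(p(v))$ has a component of length $\sqrt{1-y^2}/16$ along the circle $\{x=0\}$. In both cases $p(v)$ is not critical, as claimed.

To obtain a single limit, we use the following inequality.

**Definition 3.4.** $J$ satisfies the *gradient inequality* at $u^*$ with exponent $\theta\in(0,\frac12]$ if
$$|J(u)-J(u^*)|^{1-\theta}\le C\|z\|\tag{3.3}$$
for all $u$ in a neighborhood of $u^*$ in $H$ and all $z\in\partial J(u)$.

The argument for the next lemma is that of Łojasiewicz [12], in the discrete form of Absil, Mahony and Andrews [1].

**Lemma 3.5.** *Under the assumptions of Theorem 3.1, suppose that (3.3) holds at one limit point $u^*$ of $\{u_k\}$. Then $\sum\|v_{k+1}-v_k\|<\infty$ and $u_k\to u^*$. Moreover, $v^*=\lim v_k$ satisfies $\|v_k-v^*\|\le C(J(u_k)-c)^\theta$.*

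*Proof.* By Theorem 3.1, $u^*=p(v^*)$ for a limit point $v^*$ of $\{v_k\}$. Choose $\varepsilon>0$ such that (3.3) holds at $u=p(v)$ whenever $\|v-v^*\|<\varepsilon$. Put $e_k=\Phi(v_k)-c>0$. If $\|v_k-v^*\|<\varepsilon$, then concavity, (3.1) and (3.3) give
$$e_k^\theta-e_{k+1}^\theta\ge\theta e_k^{\theta-1}(e_k-e_{k+1})\ge\delta\|v_{k+1}-v_k\|.$$
Choose $j$ with $\|v_j-v^*\|+e_j^\theta/\delta<\varepsilon$. By induction, all later iterates stay within $\varepsilon$ of $v^*$. Summing the displayed inequality proves the assertions. ∎

## 4. A GRADIENT INEQUALITY FOR THE DIRICHLET PROBLEM

From now on $J$ is given by (1.2). We fix $q>2$, with $q<2m/(m-2)$ if $m\ge3$. In this section we assume:

**(P)** $f(x,t)=g(x)h(t)$, where $g$ is real analytic near $\overline\Omega$ and $g\ge0$ on $\Omega$. The function $h$ is real analytic outside a finite set $\Sigma=\{a_1,\dots,a_N\}$, and $|h'(t)|\le C(1+|t|^{q-2})$ there. The jumps $\kappa_j=h(a_j+0)-h(a_j-0)$ are nonnegative.

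For $t\notin\Sigma$, write
$$\mu t+f(x,t)=f_0(x,t)+g(x)\sum_j\kappa_j\mathbf 1_{\{t>a_j\}}.$$
Then $f_0$ extends continuously, and
$$|f_0(x,t)-f_0(x,s)|\le C(1+|t|+|s|)^{q-2}|t-s|.\tag{4.1}$$
So $J$ is of integral type. The elements of $\partial J(u)$ are
$$z=u-(-\Delta)^{-1}\Big(f_0(x,u)+g\sum_j\kappa_j\sigma_j\Big),\qquad\mathbf 1_{\{u>a_j\}}\le\sigma_j\le\mathbf 1_{\{u\ge a_j\}}.\tag{4.2}$$
Let $z_u$ denote the element with $\sigma_j=\mathbf 1_{\{u>a_j\}}$.

Fix $r>2m$ and let $X=W^{2,r}(\Omega)\cap H_0^1(\Omega)\subset C^1(\overline\Omega)$. When needed, elements of $X$ are extended to $\mathbb R^m$ by a bounded extension operator. By standard subcritical elliptic regularity, every critical point belongs to $X$.

**Definition 4.1.** For a critical point $u^*$, let $\Gamma_j=\{x\in\overline\Omega:u^*(x)=a_j\}$ and $\Gamma=\bigcup_j\Gamma_j$. We call $u^*$ *transversal* if $\nabla u^*\ne0$ on $\Gamma$. A transversal $u^*$ is *nondegenerate* if $\eta=0$ is the only solution in $H_0^1(\Omega)$ of
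$$\int_\Omega\nabla\eta\cdot\nabla\chi=\int_\Omega(\mu+gh'(u^*))\eta\chi+\sum_j\kappa_j\int_{\Gamma_j}\frac{g\eta\chi}{|\nabla u^*|}\,dS\qquad\forall\chi\in C_c^\infty(\Omega).\tag{4.3}$$

**Theorem 4.2.** *Under (P), $J$ satisfies the gradient inequality at every transversal critical point $u^*$. If $u^*$ is also nondegenerate, one can take $\theta=\frac12$.*

Simon's inequality [14] and its abstract form [4] require differentiability. Here functions arbitrarily close to $u^*$ in $H_0^1$ may be constant at a jump level on a set of positive measure, and $J$ is then not differentiable at them. For Łojasiewicz inequalities in the different setting of obstacle problems, see [6].

We first prove the inequality near $u^*$ in $X$, and then transfer it to $H_0^1$. In the next two lemmas, $u^*$ is transversal. In particular, $\Gamma$ has measure zero.

**Lemma 4.3.** *For $w$ near $u^*$ in $X$, $u$ in a bounded subset of $H_0^1(\Omega)$, and $z\in\partial J(u)$,*
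$$\|z-z_w\|\le C\|u-w\|.$$

*Proof.* The term $f_0$ in (4.2) is handled by (4.1) and the Sobolev inequality. Put $\xi=u-w$. Where $\sigma_j\ne\mathbf 1_{\{w>a_j\}}$, we have $|w-a_j|\le|\xi|$. So it suffices to show that
$$\int_{\Omega\cap\{|w-a_j|\le|\xi|\}}|\psi|\,dx\le C\|\xi\|\|\psi\|\qquad\forall\psi\in H_0^1(\Omega).$$
Extend $\xi$ and $\psi$ by zero. Cover $\Gamma_j$ by finitely many open cubes, on each of which the derivative of $u^*$ along one edge direction is at least $2\delta$. After decreasing $\delta$, we have $|u^*-a_j|\ge2\delta$ on the rest of $\overline\Omega$. The same bounds hold for $w$ with $\delta$ in place of $2\delta$.

Outside the cubes, the integral is at most $\delta^{-1}\int|\xi\psi|$. In a cube, consider a full segment $\ell$ in the chosen direction. The set $\ell\cap\{|w-a_j|\le|\xi|\}$ has length at most $2\delta^{-1}\sup_\ell|\xi|$. So, for almost every $\ell$, the integral along $\ell$ is at most
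$$2\delta^{-1}\sup_\ell|\xi|\,\sup_\ell|\psi|\le C\|\xi\|_{H^1(\ell)}\|\psi\|_{H^1(\ell)}.$$
Integrate over the segments and apply the Cauchy–Schwarz inequality. ∎

The coordinates in the next proof are a variant of the partial hodograph transformation of Kinderlehrer and Nirenberg [8]. Step 4 is Simon's reduction [14].

**Lemma 4.4.** *There is $\theta\in(0,\frac12]$ such that $|J(w)-J(u^*)|^{1-\theta}\le C\|z_w\|$ for $w$ near $u^*$ in $X$. If $u^*$ is nondegenerate, one can take $\theta=\frac12$.*

*Proof. Step 1: coordinates.* Approximate $\nabla u^*$ by a smooth vector field $V$ with $V\cdot\nabla u^*>0$ near $\Gamma$. Choose a smooth $b\ge0$ that vanishes on a smaller neighborhood of $\Gamma$ and is so large elsewhere that
$$\rho:=b+V\cdot\nabla u^*>0\quad\text{on }\overline\Omega.$$
For small $\varphi\in X$, put $\Psi_\varphi(y)=y-\varphi(y)V(y)$. Extended by the identity outside $\Omega$, this is a small Lipschitz perturbation of the identity of $\mathbb R^m$. So it is a $C^1$ diffeomorphism of $\overline\Omega$ that fixes $\partial\Omega$. Define $u_\varphi$ by
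$$u_\varphi\circ\Psi_\varphi=u^*+b\varphi.\tag{4.4}$$
Then
$$(\nabla u_\varphi)\circ\Psi_\varphi=(D\Psi_\varphi)^{-\top}\nabla(u^*+b\varphi).\tag{4.5}$$
Since $W^{1,r}(\Omega)$ is a Banach algebra, $u_\varphi\in X$. Since $b=0$ near $\Gamma$, the map $\Psi_\varphi$ takes $\Gamma_j$ onto $\{u_\varphi=a_j\}$ and $\{u^*>a_j\}$ onto $\{u_\varphi>a_j\}$.

We claim that every $w$ near $u^*$ in $X$ equals some $u_\varphi$, with $\varphi\to0$ in $X$ as $w\to u^*$. For $y\in\overline\Omega$, the function
$$s\mapsto u^*(y)+b(y)s-w(y-sV(y))$$
has derivative at least $\frac12\min\rho$ on a fixed interval about $0$. So it has a unique zero $\varphi(y)$ there, and $|\varphi|\le C\|w-u^*\|_\infty$. The function $\varphi$ vanishes on $\partial\Omega$. By the implicit function theorem it is $C^1$, and
$$\big(b+V\cdot(\nabla w\circ\Psi_\varphi)\big)\nabla\varphi=(\mathrm{Id}-\varphi DV)^\top(\nabla w\circ\Psi_\varphi)-\nabla u^*-\varphi\nabla b.$$
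Thus $\varphi\to0$ in $C^1$. It follows that $\nabla w\circ\Psi_\varphi\to\nabla u^*$ in $W^{1,r}$, as one sees by approximating $D^2u^*$ in $L^r$ by continuous functions. The same formula then gives $\varphi\to0$ in $X$.

*Step 2: analyticity.* Let $F_\mu(x,t)=\mu t^2/2+F(x,t)$. Changing variables gives
$$E(\varphi):=J(u_\varphi)=\int_\Omega\mathcal L(y,\varphi,\nabla\varphi)\,dy,$$
where, with $B=\mathrm{Id}-VP^\top-sDV$,
$$\mathcal L(y,s,P)=\Big[\tfrac12\big|B^{-\top}(\nabla u^*+s\nabla b+bP)\big|^2-F_\mu(y-sV,u^*+bs)\Big]\det B.$$
On $\overline\Omega\cap\operatorname{supp}b$, the values of $u^*$ lie in a compact subset of $\mathbb R\setminus\Sigma$. So for small $s$,
$$\int_0^{u^*+bs}h=\int_0^{u^*}h+\sum_{k\ge1}\frac{b^kh^{(k-1)}(u^*)}{k!}s^k.$$
By Cauchy's estimates, the $k$-th coefficient has $W^{1,\infty}$-norm at most $C^{k+1}$. The same holds for the expansion of $g(y-sV)$, and $\nabla u^*\in W^{1,r}$.

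Consequently $\mathcal L$ is a power series in $(s,P)$ whose coefficients of degree $k$ have $W^{1,r}$-norm at most $C^{k+1}$. So $E:X\to\mathbb R$ and
$$M(\varphi)=-\operatorname{div}\mathcal L_P(y,\varphi,\nabla\varphi)+\mathcal L_s(y,\varphi,\nabla\varphi),\qquad M:X\to L^r(\Omega),$$
are analytic near $0$, and $E'(\varphi)\psi=\int M(\varphi)\psi$.

The operator $M'(\varphi)$ is symmetric and in divergence form. Its coefficients depend continuously on $\varphi$ in $L^\infty$. It therefore extends to an operator $H_0^1\to H^{-1}$ that is continuous in $\varphi$ in the operator norm.

For $s=0$ we have $\det B=1-V\cdot P$ and
$$B^{-\top}(\nabla u^*+bP)=\nabla u^*+\frac{\rho P}{1-V\cdot P}.$$
So $\mathcal L(y,0,P)$ equals $\rho^2|P|^2/(2-2V\cdot P)$ plus an affine function of $P$. Hence
$$M'(0)\psi=-\operatorname{div}(\rho^2\nabla\psi)+c_0\psi,\qquad c_0=(\mathcal L_{ss}-\operatorname{div}\mathcal L_{Ps})(\cdot,0,0)\in L^r.$$
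This is an isomorphism plus a compact operator, both from $X$ to $L^r$ and from $H_0^1$ to $H^{-1}$. In both settings it is Fredholm of index zero.

*Step 3: comparison of gradients.* Put $\rho_\varphi=b+V\cdot(\nabla u_\varphi\circ\Psi_\varphi)$, and let $\psi\in X$. By (4.4),
$$\frac{u_{\varphi+s\psi}-u_\varphi}{s}\to(\rho_\varphi\psi)\circ\Psi_\varphi^{-1}\quad\text{uniformly as }s\to0.\tag{4.6}$$
The gradient $\nabla u_\varphi$ is Hölder continuous with exponent $1-m/r>\frac12$. Together with (4.5), this gives $\|u_{\varphi+s\psi}-u_\varphi\|^2=o(|s|)$.

Apply the identity
$$J(u')-J(u)=\int_\Omega(-\Delta u)(u'-u)+\tfrac12\|u'-u\|^2-\int_\Omega\big(F_\mu(x,u')-F_\mu(x,u)\big)$$
to $u=u_\varphi$ and $u'=u_{\varphi+s\psi}$. The set $\{u_\varphi\in\Sigma\}$ is null, so dominated convergence yields
$$\int_\Omega M(\varphi)\psi=\big\langle z_{u_\varphi},(\rho_\varphi\psi)\circ\Psi_\varphi^{-1}\big\rangle.$$
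The functions $\rho_\varphi$ are bounded in $W^{1,r}$ and bounded away from zero. So $\psi\mapsto(\rho_\varphi\psi)\circ\Psi_\varphi^{-1}$ and its inverse are uniformly bounded on $H_0^1$. Therefore
$$C^{-1}\|z_{u_\varphi}\|\le\|M(\varphi)\|_{H^{-1}}\le C\|z_{u_\varphi}\|.\tag{4.7}$$
Since $\Gamma$ is null, $z_{u^*}=0$, and so $M(0)=0$.

*Step 4: reduction to finite dimension.* Let $Y\subset X$ be the kernel of $M'(0)$, and let $\Pi$ be the $L^2$-orthogonal projection onto $Y$. By symmetry, $M'(0)+\Pi:X\to L^r$ is injective, hence an isomorphism. Its extension $H_0^1\to H^{-1}$ is Fredholm of index zero and has dense range, so it is an isomorphism too.

Thus $M+\Pi$ has an analytic local inverse $\Theta:L^r\to X$. Moreover, on a small ball of $X$,
$$\|\varphi-\varphi'\|\le C\|(M+\Pi)(\varphi)-(M+\Pi)(\varphi')\|_{H^{-1}},\qquad\|M(\varphi)-M(\varphi')\|_{H^{-1}}\le C\|\varphi-\varphi'\|.$$
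Let $\hat\varphi=\Theta(\Pi\varphi)$ and $\nu=\|M(\varphi)\|_{H^{-1}}$. These estimates give $\|\varphi-\hat\varphi\|\le C\nu$, and $\|M\|_{H^{-1}}\le C\nu$ on the segment $[\varphi,\hat\varphi]$. Hence
$$|E(\varphi)-E(\hat\varphi)|\le C\nu^2.$$

Łojasiewicz's theorem [12] states that a real analytic function $W$ near $0$ in a finite dimensional space satisfies $|W-W(0)|^{1-\theta}\le C|\nabla W|$ near $0$, for some $\theta\in(0,\frac12]$. We apply it to $W=E\circ\Theta|_Y$. Since $|\nabla W(\Pi\varphi)|\le C\|M(\hat\varphi)\|_{H^{-1}}\le C\nu$, we obtain
$$|E(\varphi)-E(0)|\le C\nu^2+C\nu^{1/(1-\theta)}\le C\nu^{1/(1-\theta)}.$$
With (4.7) and Step 1, this proves the inequality. If $Y=\{0\}$, then $\hat\varphi=0$ and we may take $\theta=\frac12$.

*Step 5: the nondegenerate case.* Let $\psi\in Y$ and $\eta=\rho\psi$. By (4.7), $\|z_{u_{s\psi}}\|=o(|s|)$. By (4.6), $(u_{s\psi}-u^*)/s\to\eta$ uniformly. For $\chi\in C_c^\infty(\Omega)$, Step 1 and the divergence theorem give
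$$\frac d{ds}\Big|_{s=0}\int_{\{u_{s\psi}>a_j\}}g\chi=-\int_{\{u^*>a_j\}}\operatorname{div}(g\chi\psi V)=\int_{\Gamma_j}\frac{g\chi\eta}{|\nabla u^*|}\,dS.$$
Differentiating $\langle z_{u_{s\psi}},\chi\rangle$ at $s=0$, with the Laplacian placed on $\chi$, we find that $\eta$ solves (4.3). So nondegeneracy implies $Y=\{0\}$. ∎

*Proof of Theorem 4.2.* Let $u$ be near $u^*$ in $H_0^1$, and let $z$ be as in (4.2). Put $R=\|u^*\|_\infty+1$, let $\bar u$ be the truncation of $u$ to $[-R,R]$, and set
$$w=(-\Delta)^{-1}\Big(f_0(x,\bar u)+g\sum_j\kappa_j\sigma_j\Big).$$
The function in parentheses is uniformly bounded. Since $\Gamma$ is null, it tends to $-\Delta u^*$ in measure as $u\to u^*$, whatever the choice of $z$. Thus $w\to u^*$ in $X$, and we may assume $|w|\le R$.

On $\{|u|>R\}$ we have $|u-u^*|\ge1$ and $|u-\bar u|\le|u-w|$. So (4.1) gives
$$|f_0(x,u)-f_0(x,\bar u)|\le C|u-u^*|^{q-2}|u-w|.$$
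By the Hölder and Sobolev inequalities,
$$\|u-w-z\|\le C\|u-u^*\|^{q-2}\|u-w\|.$$
Hence $\|u-w\|\le2\|z\|$ when $u$ is close to $u^*$. Lemma 4.3 and Proposition 1.2(c) now give
$$\|z_w\|\le C\|z\|,\qquad|J(u)-J(w)|\le C\|z\|^2.$$
Combine these with Lemma 4.4. Since $z$ is bounded and $1/(1-\theta)\le2$, we get (3.3). ∎

Theorem 4.2 and Lemma 3.5 give sequence convergence.

**Theorem 4.5.** *Assume (P) and the PS condition. Let $L$ be any finite dimensional subspace and $p$ a continuous peak selection. Let $\{u_k\}$ be an infinite sequence generated by the algorithm that satisfies (b) and (c) of Theorem 3.1. If one limit point $u^*$ of $\{u_k\}$ is transversal, then $u_k\to u^*$ in $H_0^1(\Omega)$ and $\sum_k\|v_{k+1}-v_k\|<\infty$.*

**Remark 4.6.** The limit need not be isolated or nondegenerate. If no limit point is transversal, Theorem 3.1 still applies, but we do not prove convergence to a single point.

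## 5. RESULTS FOR SUPERLINEAR DIRICHLET PROBLEMS

We now verify the assumptions of Theorem 3.1 under the following condition. It requires no analyticity and allows infinitely many jumps.

**(M)** $f$ is measurable in $x$, $f(x,0)=0$ and $|f(x,t)|\le C(1+|t|^{q-1})$. There is $\gamma>2$ such that, for a.e. $x$, we have $tf(x,t)>0$ for $t\ne0$, and $|f(x,t)|/|t|^{\gamma-1}$ is nondecreasing in $|t|$ on each half-line.

Then $f(x,\cdot)$ is nondecreasing and continuous at $0$, and $J$ is of integral type. For $t\ne0$ and $\zeta\in[f(x,t-0),f(x,t+0)]$,
$$F(x,\tau t)-F(x,t)\ge\zeta t\,\frac{\tau_+^\gamma-1}\gamma\qquad\forall\tau\in\mathbb R.\tag{5.1}$$
For $\tau\ge0$ this follows by comparing $tf(x,st)$ with $\zeta ts^{\gamma-1}$ and integrating from $1$ to $\tau$. For $\tau<0$ it follows from the case $\tau=0$ and $F\ge0$. From (M) and (5.1) we get
$$\gamma F(x,t)\le\zeta t,\qquad a(x)(|t|^\gamma-1)\le F(x,t)\le C(|t|^\gamma+|t|^q),\tag{5.2}$$
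where $a(x)=\min\{F(x,1),F(x,-1)\}$ is bounded and positive a.e. In particular, $\gamma\le q$.

Let $L$ be spanned by the Dirichlet eigenfunctions of $-\Delta$ with eigenvalues at most $\mu$. Then $L$ and $L^\perp$ are $Q$-orthogonal, $Q\le0$ on $L$, and $Q\ge\delta\|\cdot\|^2$ on $L^\perp$. Fix $\Lambda$ with $Q\le\Lambda\|\cdot\|^2$. The uniqueness argument below adapts an inequality of Szulkin and Weth [16] to discontinuous $f$.

**Lemma 5.1.** *Under (M), for each $v\in S$ the functional $J$ has a unique maximum point $p(v)$ on $L+[0,\infty)v$. The map $p$ is a continuous peak selection, with $\inf_St>0$ and $\inf_S\Phi>0$. Moreover, $J$ satisfies the PS condition.*

*Proof.* Let $v$ range over a compact subset of $S$. The unit vectors of the spaces $[L,v]$ then form a compact set, on which $\int a|y|^\gamma$ is bounded away from zero. So (5.2) gives
$$J(y)\le\Lambda\|y\|^2-\delta\|y\|^\gamma+C$$
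on these spaces. Thus maximum points exist and are uniformly bounded for such $v$.

By (5.2) again, there are $\varrho,\beta_0>0$ with $J(\varrho v)\ge\beta_0$ for all $v\in S$. A maximum point $u\in tv+L$ therefore satisfies $\beta_0\le J(u)\le\Lambda t^2/2$. This gives both lower bounds. It also shows that $u$ is a local maximum point on $[L,v]$.

Take $z\in\partial J(u)\cap[L,v]^\perp$, and write $\langle z,\cdot\rangle=Q(u,\cdot)-\int\zeta\,\cdot$. Let $u'=\sigma u+l+\xi$, with $\sigma\ge0$, $l\in L$ and $\xi\in L^\perp$. Expanding $Q$ gives
$$J(u')-J(u)=\sigma\langle z,\xi\rangle+\tfrac12Q(\xi)+\tfrac12Q(l)-\int_\Omega\mathcal R\,dx,\tag{5.3}$$
where
$$\mathcal R=F(x,u')-F(x,u)-\zeta\Big(\sigma u'-\frac{\sigma^2+1}2u\Big).$$
Where $u=0$ we have $\mathcal R=F(x,u')$. Elsewhere, put $\tau=(u'/u)_+$. Then (5.1) gives
$$\mathcal R\ge\zeta u\Big[\omega(\tau)+\tfrac12(\tau-\sigma)^2\Big],\qquad\omega(\tau)=\frac{\tau^\gamma-1}\gamma-\frac{\tau^2-1}2.\tag{5.4}$$
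Here $\zeta u>0$, and $\omega\ge0$ vanishes only at $1$. So $\mathcal R\ge0$, with strict inequality where $u'\ne u$. Taking $\xi=0$ in (5.3) proves uniqueness.

If $v_n\to v$, then $\{p(v_n)\}$ is relatively compact, and each of its limit points maximizes $J$ on $L+[0,\infty)v$. So $p$ is continuous.

The PS condition follows by the usual argument (cf. [15]). Let $J(u_n)$ be bounded, $z_n\in\partial J(u_n)$ and $z_n\to0$. By (5.2),
$$J(u_n)-\tfrac12\langle z_n,u_n\rangle\ge(\tfrac\gamma2-1)\int_\Omega F(x,u_n).$$
So $\int F(x,u_n)$ and $Q(u_n)$ are at most $C(1+\|u_n\|)$. Suppose that $\|u_n\|\to\infty$ along a subsequence, and put $y_n=u_n/\|u_n\|$. Then $\int a|y_n|^\gamma\to0$, so $y_n\to0$ in $L^2$ by Rellich's theorem. Hence $Q(y_n)\to1$, a contradiction.

Thus $\{u_n\}$ is bounded. The identity $u_n=z_n+(-\Delta)^{-1}(\mu u_n+\zeta_n)$ and the compact Sobolev embedding give a convergent subsequence. ∎

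**Theorem 5.2.** *Assume (M), and let $L$ and $p$ be as above. Take any $v_1\in S$, any $\lambda\in(0,1)$ and any choices of $z_k$. Then the algorithm either stops at a nonzero critical point or generates an infinite sequence with the following properties.*

(a) *$J(u_k)\downarrow c>0$ and $d(u_k,K_c)\to0$. Every limit point is a saddle point.*

(b) *$\sum_k\|z_k\|^2<\infty$. Hence $z_k\to0$ and $\min_{j\le k}\|z_j\|=o(k^{-1/2})$.*

(c) *Suppose that (P) also holds and that one limit point $u^*$ is transversal. Let $\theta$ be the exponent in Theorem 4.2. If $\theta<\frac12$, then*
$$\|u_k-u^*\|\le Ck^{-\theta/(1-2\theta)}.$$
*If $\theta=\frac12$, in particular if $u^*$ is nondegenerate, then $\|u_k-u^*\|\le Ce^{-\delta k}$.*

*Proof.* (a) Apply Theorem 3.1 and Lemma 5.1. A limit point $u=p(v)$ is a strict local maximum point on $[L,v]$, so it is not a local minimum point. For unit vectors $y_n\rightharpoonup0$ we have $J(u+sy_n)\to J(u)+s^2/2$. So it is not a local maximum point either.

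(b) Write $t=t(v_k)$ and $p(v_k(s))\in t'(v_k+sw_k)+L$, with $w_k$ as in (2.4). Apply (5.3) with $u=u_k$, $\sigma=t'/t$ and $\xi=t'sw_k$. This gives
$$\Phi(v_k(s))-\Phi(v_k)\le-\frac{t'^2}t\,s\Big(\|z_k\|-\tfrac12\Lambda ts\Big).$$
By Theorem 3.1, $\{v_k\}$ is relatively compact. So $t(v_k)$ and $z_k$ are bounded. By continuity of $p$, there is $s_0>0$ such that $t'^2\ge t^2/2$ for all $k$ and all $s\le s_0$.

Therefore every $s\le\min\{s_0,\|z_k\|/(\Lambda t)\}$ passes the test in Step 3 of the algorithm. It follows that $s_k\ge\delta\|z_k\|$, and (3.1) gives
$$J(u_k)-J(u_{k+1})\ge\delta\|z_k\|^2.\tag{5.5}$$
Summing over $k$ proves (b).

(c) By Theorem 4.5, $v_k\to v^*$ and $u_k\to u^*=p(v^*)$. Put $e_k=J(u_k)-c$. By (3.3) and (5.5),
$$e_k-e_{k+1}\ge\delta e_k^{2-2\theta}\quad\text{for large }k.$$
If $\theta=\frac12$, then $e_k$ decays geometrically. Otherwise, convexity gives $e_{k+1}^{2\theta-1}-e_k^{2\theta-1}\ge(1-2\theta)\delta$, so $e_k\le Ck^{-1/(1-2\theta)}$. In view of Lemma 3.5, it remains to prove that $\|u_k-u^*\|\le C\|v_k-v^*\|$.

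Write $u_k=\sigma_ku^*+l_k+\xi_k$, where
$$\sigma_k=t(v_k)/t(v^*),\qquad l_k\in L,\qquad\xi_k=t(v_k)(v_k-v^*).$$
Apply (5.3) with $u=u^*$ and $z=0$. Since $J(u_k)\ge J(u^*)$, we get $\int\mathcal R_k\le\Lambda\|\xi_k\|^2/2$.

Let $d_k=|\sigma_k-1|+\|l_k\|$, which tends to zero. Suppose that $d_k>0$ and $\|\xi_k\|/d_k\to0$ along a subsequence. Passing to a further subsequence, we have $\xi_k/d_k\to0$ a.e. and
$$(\sigma_k-1,l_k)/d_k\to(\sigma,l)\ne(0,0).$$
Since $\omega(1)=\omega'(1)=0$ and $\omega''(1)=\gamma-2$, Fatou's lemma and (5.4) yield
$$\int_{\{u^*\ne0\}}\frac\zeta{u^*}\Big[(\gamma-2)(\sigma u^*+l)^2+l^2\Big]dx=0.$$
So $l=0$ a.e. on $\{u^*\ne0\}$, a set of positive measure, and $\sigma=0$. As a finite sum of eigenfunctions, $l$ is analytic in $\Omega$. Hence $l=0$, a contradiction. Therefore $d_k\le C\|\xi_k\|$, which finishes the proof. ∎

**Remark 5.3.** The example in [18] has $\mu=0$ and $f(x,t)=c_1|x|^{r_1}h(t)$, with $c_1>0$, $r_1\ge0$ and
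$$h(t)=\beta|t|^{\beta-2}t\ \ (|t|\le1),\qquad h(t)=q|t|^{q-2}t\ \ (|t|>1),\qquad2<\beta<q.$$
It satisfies (M) with $\gamma=\beta$, so (a) and (b) always hold for it. If $r_1$ is an even integer, it satisfies (P) with $\Sigma=\{-1,0,1\}$. If $\beta$ is also even, one can take $\Sigma=\{-1,1\}$.

The experiments in [18] use $q=8$, $\beta=6$ and $r_1\in\{0,4\}$. For these data on the interval or the disc, the exact iteration converges to a single saddle point at the rate in (c), unless every limit point $u^*$ has a point with $|u^*|=1$ and $\nabla u^*=0$.
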